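# THE TRADEOFF BETWEEN ROUNDS AND WELFARE IN DECENTRALIZED RESOURCE ALLOCATION WITH POLYNOMIAL-LENGTH MESSAGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $m$ divisible resources must be split among $n$ agents, each of which privately knows a nonnegative, nondecreasing, concave utility measured on a common scale. In every round each agent broadcasts polynomially many bits, and local computation is free. We show that, for any sufficiently large polynomial, the best fraction of the optimal welfare that $T$ rounds can guarantee in expectation is $\min\{1,\,T/n+T^2/m\}$, up to factors polylogarithmic in $nm$. Any fixed fraction strictly between zero and one therefore takes $\min\{n,\sqrt m\}$ rounds, up to such factors. The impossibility result covers all randomized protocols, whatever their messages contain, and its utilities are optimal values of linear programs of polynomial size. The matching $\sqrt m$-round protocol smooths the dual function by perturbing prices multiplicatively. We also derive lower bounds for Lipschitz and for smooth utilities when allocations may be negative and $n$ and $m$ are large enough.

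**Key words.** resource allocation, decentralized algorithms, round complexity, randomized smoothing

**AMS subject classifications.** 90C25, 91B32, 68Q11

## 1. Introduction.

One unit of each of $m$ resources is to be divided among $n$ agents. Only agent $i$ knows its concave utility $f_i$, and the agents wish to solve

$$
\max_{\lambda_1,\dots,\lambda_n\ge 0}\ f(\lambda)=\sum_{i=1}^n f_i(\lambda_i)\qquad\text{s.t.}\quad\sum_{i=1}^n\lambda_i\le\mathbf 1, \tag{1}
$$

where $\mathbf 1\in\Re^m$ is the vector of ones. We call $f(\lambda)$ the welfare.

Lakshmanan and de Farias [12] gave decentralized algorithms for problems of this form and sought a mild dependence on $n$ and $m$. Their bounds are polynomial in $n$. They are logarithmic in $m$ for utilities with $l_1$-bounded supergradients, and become polynomial in $m$ once nonnegativity is enforced by a penalty. We ask how much dependence on $n$ and $m$ is forced by decentralization itself.

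We allow every agent to reach all the others in each round, to send any message of polynomially many bits, and to compute without limit. For nonnegative, nondecreasing, concave utilities on a common scale, and a sufficiently large polynomial message length, we prove that the best fraction of the optimum that $T$ rounds can guarantee is

$$
\min\Big\{1,\ \frac Tn+\frac{T^2}{m}\Big\}
$$

up to polylogarithmic factors. In particular, with $n\approx\sqrt m$ agents, every protocol needs $\Omega(\sqrt{m/\log m})$ rounds to secure even one percent of the optimal welfare.

One might have expected polylogarithmically many rounds to suffice. A single price vector certifies near-optimality in (1), and explicitly given packing linear programs can be solved to fixed accuracy in polylogarithmic parallel time [13]. Our lower bound shows that finding such prices is inherently sequential when each agent holds a linear program too large to transmit.

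In the hard instances, each agent makes a sequence of choices between pairs of resources. One member of each pair is also offered to all other agents, and the agent cannot tell which one. The pairs it faces next depend on its previous choices, so it does not know which of its data will matter until that conflict has been settled. All the irrelevant alternatives reuse the same resources, which keeps $m$ small.

Two protocols match the lower bound. The first is the classical multiplicative price adjustment, which takes about $n$ rounds. The second applies the Gaussian smoothing of [12] to the logarithms of the prices. One batch of demands then describes the smoothed dual function well enough for a step along a central path, and about $\sqrt m$ steps suffice.

Upper bounds for price-directed decomposition go back to [16] and [9]. The latter obtains iteration counts nearly linear in the number of blocks or of coupling constraints, and proves them nearly optimal within classes of price-directed methods. Klein and Young [10] bound from below the number of iterations of Dantzig–Wolfe-type methods, which produce one column per iteration. The dependence on $n$ in [12] was improved in [7]. The lower bounds for distributed convex optimization in [2, 11, 18] that involve many rounds restrict the local operations to linear spans. None of these lower bounds applies to arbitrary messages over many rounds. Polynomial lower bounds for parallel convex optimization [14, 5] concern a local oracle, so they do not cover agents that know their entire utilities.

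Closest to our model is the study of interaction in markets begun by Dobzinski, Nisan, and Oren [8]. For indivisible goods, Alon, Nisan, Raz, and Weinstein [1] proved a doubly logarithmic lower bound on the rounds needed for approximate matching. Assadi [3] proved a nearly logarithmic one for subadditive auctions. We borrow from these papers the idea of hiding the relevant part of an input among identically distributed decoys. Our layered tables are a form of pointer chasing [15], and pointers hidden in set intersections appear in [4]. To our knowledge, no polynomial lower bound on rounds has been published for constant-factor approximation of (1) with unrestricted message content. Our second protocol combines short-step path following [17] with the reweighting of Gaussian samples used in [5, 6].

Section 2 defines protocols. Section 3 gives the hard instances, the two protocols, and the resulting tradeoff. Section 4 treats allocations that may be negative, and section 5 discusses limitations. Proofs are collected in Appendix A.

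## 2. Communication between agents.

ASSUMPTION 2.1. *The agents share a random string that is independent of the utilities. In each of $T$ rounds, every agent simultaneously broadcasts $M$ bits. A message may be any function of the sender's utility, the random string, and the messages of earlier rounds. At the end, each agent chooses its own $\lambda_i$ from its utility, the random string, and all the messages. The chosen allocation is always feasible.*

We call such a scheme a *protocol*. Exchanges of gradients, demands, proximal points, Hessians, or batches of columns are all protocols once their entries are rounded. A bound on the number of bits is needed, since one exact real number can encode an entire linear program.

An iteration on any communication graph can be simulated by one round, with messages at most $n$ times longer. Our lower bounds therefore hold on the dynamic networks of [12]. They are multiplied by $\kappa$ if links appear only once in every $\kappa$ iterations. Conversely, if the union of the graphs over every $\kappa$ consecutive iterations is connected, flooding simulates one round in $O(\kappa n)$ iterations.

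## 3. Decentralized resource allocation.

Throughout, $\|\cdot\|$ is the Euclidean norm and logarithms are natural.

ASSUMPTION 3.1. *Each $f_i:[0,1]^m\to[0,1]$ is continuous, concave, and nondecreasing, and $\max_i f_i(\mathbf 1)=1$.*

The last condition fixes a common unit of utility. The optimal value $f^*$ of (1) then lies in $[1,n]$. Let $\alpha(n,m,T,M)$ be the supremum of the numbers $\alpha$ for which some protocol achieves $\mathrm E[f(\lambda)]\ge\alpha f^*$ on every instance satisfying Assumption 3.1.

### 3.1. The lower bound on rounds.

Let

$$
k=T+1,\qquad D=4000\,m^{10}M,\qquad s=\lceil 8\log D\rceil, \tag{2}
$$

so that $s=O(\log(2mM))$. Suppose for now that

$$
ks(n+1)\le m. \tag{3}
$$

For each *level* $t=1,\dots,k$, set aside $s$ *pools* of $n+1$ resources, with all pools disjoint. A *label* for level $t$ specifies an ordered pair of distinct resources in each of its pools. The two positions in a pair are called 0 and 1. By numbering the resources within pools, we use the same set $\mathcal L$ of labels at every level, and $|\mathcal L|=(n(n+1))^s$.

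Fix a set $\mathcal C\subset\{0,1\}^s$ of $D$ words, any two of which differ in at least $s/4$ places. It can be chosen greedily, because a Hamming ball of radius $s/4$ contains at most $2^se^{-s/8}$ words. Fix also a word $c_0\in\mathcal C$.

An agent's private input is a *table* $X$, which holds a label $X[t,c]$ for every level $t$ and every $c\in\mathcal C$. A *plan* is a sequence $u=(u_1,\dots,u_k)\in\mathcal C^k$, and we put $u_0=c_0$. At level $t$, the plan consults the label $X[t,u_{t-1}]$. From the $p$th pair of that label it takes the resource in position $u_t(p)$. Let $a_X(u)\in\{0,1\}^m$ be the bundle collected over all levels. With $Y=\{y\ge0:\sum_u y(u)\le1\}$, define

$$
f_X(\lambda)=\max\Big\{\sum_u y(u)\ :\ y\in Y,\ \sum_u y(u)\,a_X(u)\le\lambda\Big\}. \tag{4}
$$

We draw the tables $X_1,\dots,X_n$ as follows, and agent $i$ receives the utility $f_{X_i}$.

1. Order each pool uniformly at random, independently. Its first resource is the *hub*. The other $n$ are the *private resources* of agents $1,\dots,n$.
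2. Draw independent uniform words $c_{i,t}\in\mathcal C$, and put $c_{i,0}=c_0$. The *right plan* of agent $i$ is $c_i=(c_{i,1},\dots,c_{i,k})$.
3. Let $\ell_{i,t}$ be the level-$t$ label whose $p$th pair has the private resource of agent $i$ in position $c_{i,t}(p)$ and the hub in the other position. Set $X_i[t,c_{i,t-1}]=\ell_{i,t}$.
4. Fill all remaining entries with independent uniform labels.

LEMMA 3.1. *These instances satisfy Assumption* 3.1 *and have $f^*=n$. Each $f_X(\lambda)$ is the optimal value of a linear program with at most $kD^2$ variables, in which $\lambda$ appears in the right-hand side.*

The next lemma gives prices at which the whole supply is cheap and every wrong plan is expensive.

LEMMA 3.2. *Let $\bar w\in\Re^m$ equal $4/s$ on the hubs and zero elsewhere. Then $\bar w^\top\mathbf 1=4k$, and $\bar w^\top a_{X_i}(u)\ge1$ for every agent $i$ and every plan $u\ne c_i$.*

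High welfare thus requires many agents to find their right plans. The central lemma shows that $k-1$ rounds are not enough for this.

LEMMA 3.3. *Suppose that, after $T$ rounds with $M$-bit messages, each agent $i$ selects $y_i\in Y$ from $X_i$, the messages, and the random string. Then $\sum_i\mathrm E[y_i(c_i)]\le1$.*

THEOREM 3.1. *Let $n,m,T,M\ge1$, and let $s$ be given by* (2).

1. *If* (3) *holds, then $\alpha(n,m,T,M)\le(4T+5)/n$.*
2. *In all cases, $\alpha(n,m,T,M)\le 9T/n+36\,T^2s/m$.*

Guaranteeing a fraction $\alpha$ of the optimum therefore requires

$$
T=\Omega\Big(\min\Big\{\alpha n,\ \sqrt{\frac{\alpha m}{\log(2mM)}}\Big\}\Big).
$$

The second term remains polynomial in $m$ even for messages of $\exp(m^{0.9})$ bits. When (3) holds, all agents can have utility 1 at once. Part 1 therefore also applies when the objective is the smallest utility or the geometric mean of the utilities, since neither exceeds the average.

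### 3.2. The upper bound on rounds.

Fix $\epsilon\in(0,1/4]$. To keep messages finite, let $\Gamma$ be the grid of step $1/\lceil n/\epsilon\rceil$ in $[0,1]^m$, and let $\tilde f_i$ be $f_i$ rounded down to a multiple of that step. Agent $i$ answers a *price query* $w\ge0$ with a bundle

$$
x_i(w)\in\arg\max_{x\in\Gamma}\ \{\tilde f_i(x)-w^\top x\}
$$

and with its rounded value. Ties are broken lexicographically. An answer takes $O(m\log(n/\epsilon))$ bits. The queries themselves need not be sent, since all agents compute them from earlier messages and the random string. Put

$$
z(w)=\sum_i x_i(w),\qquad v(w)=\sum_i\tilde f_i(x_i(w)),\qquad g(w)=v(w)-w^\top z(w).
$$

The function $g$ is convex, takes values in $[0,n]$, and has $-z(w)$ as a subgradient at $w$. Let $F^*$ be the largest value of $\sum_i\mathrm E[\tilde f_i(x_i)]$ over random bundles $x_i\in\Gamma$ with $\sum_i\mathrm E[x_i]\le\mathbf 1$.

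LEMMA 3.4. *Under Assumption* 3.1*, the following hold.*

1. *$\max\{1,(1-2\epsilon)f^*\}\le F^*\le n$, and $g(w)+w^\top\mathbf 1\ge F^*$ for all $w\ge0$.*
2. *Let $\bar x_i,\bar z,\bar v$ be the averages of $x_i,z,v$ over a list of queries, and let $\zeta=\max\{1,\max_j\bar z_j\}$. Then $\lambda_i=\bar x_i/\zeta$ is feasible and $f(\lambda)\ge\bar v/\zeta$.*

We call $\bar v/\zeta$ the *certified value* of the list. Every agent can compute it.

We now smooth $g$. Let $Z$ be a standard normal vector in $\Re^m$, write $\circ$ for the coordinatewise product, and set

$$
\sigma=\frac{\epsilon}{\sqrt{8\log(n/\epsilon)}},\qquad U_j=e^{\sigma Z_j-\sigma^2/2},\qquad \hat g(w)=\mathrm E[g(w\circ U)].
$$

This perturbation keeps prices positive and preserves convexity. For $\mu>0$ and $w>0$, define

$$
\Phi_\mu(w)=\hat g(w)+w^\top\mathbf 1-\mu\sum_j\log w_j .
$$

We measure the distance between positive price vectors by $d(w,w')=\|\log w-\log w'\|$, with logarithms taken coordinatewise.

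LEMMA 3.5. *The function $\Phi_\mu$ has a unique minimizer $w(\mu)$, and*

1. *$\mathrm E[v(w(\mu)\circ U)]\ge F^*-m\mu$, $\ \mathrm E[z(w(\mu)\circ U)]\le(1+3\epsilon)\mathbf 1$, and $w(\mu)^\top\mathbf 1\le n+m\mu$;*
2. *$d(w(\mu),w(e^{-\theta}\mu))\le\epsilon$, where $\theta=\epsilon/(2\sqrt m)$;*
3. *$d(w(\mu_0),\mu_0\mathbf 1)\le\epsilon$, where $\mu_0=3n/\epsilon^2$.*

So the path $w(\mu)$ starts near a known point and leads to prices whose average demands are nearly feasible and nearly optimal. One round is enough to return to the path from a nearby point.

LEMMA 3.6. *Let $\mu\ge\epsilon/(2m)$, $\gamma\in(0,1)$, and $\rho=\epsilon\sigma/n$. Suppose that the agents know $\hat w$ with $d(\hat w,w(\mu))\le2\epsilon$. From one batch of $(nm/\epsilon)^{O(1)}\log(2/\gamma)$ price queries, they can compute $\hat w'$ such that $d(\hat w',w(\mu))\le\rho$ with probability at least $1-\gamma$.*

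THEOREM 3.2. *Under Assumption* 3.1*, for every $\epsilon\in(0,1/4]$ there are two protocols that use only price queries and have messages of $(nm/\epsilon)^{O(1)}$ bits:*

1. *a deterministic one with $\lceil n\epsilon^{-2}\log(m+1)\rceil$ rounds and certified value at least $(1-6\epsilon)f^*$;*
2. *a randomized one with $O(\sqrt m\,\epsilon^{-1}\log(nm/\epsilon))$ rounds and expected welfare at least $(1-11\epsilon)f^*$.*

Part 1 is the method of [16], and we prove it only for completeness. When fewer rounds are available, we split the agents into groups or merge the resources into blocks. Together with Theorem 3.1, this gives our main result.

THEOREM 3.3. *There is an absolute constant $C$ such that, for all $n,m,T\ge1$ and $M\ge(2nm)^C$,*

$$
\frac1C\min\Big\{1,\ \frac{T}{n\log(2m)}+\frac{T^2}{m\log^2(2nm)}\Big\}\ \le\ \alpha(n,m,T,M)\ \le\ C\min\Big\{1,\ \frac Tn+\frac{T^2\log(2mM)}{m}\Big\}.
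$$

## 4. Decentralized resource allocation without nonnegativity constraints.

The basic problem of [12] permits negative holdings and averages the utilities:

$$
\max_{\lambda_i\in\Re^m}\ \frac1n\sum_{i=1}^n f_i(\lambda_i)\qquad\text{s.t.}\quad\sum_{i=1}^n\lambda_i=\mathbf 1. \tag{5}
$$

Our lower bound extends to (5) under either regularity assumption of that paper. We replace the constraint in (4) by a penalty:

$$
F_X(\lambda)=\max_{y\in Y}\Big\{\sum_u y(u)-4k\,\Big\|\Big(\sum_u y(u)a_X(u)-\lambda\Big)_+\Big\|_\infty\Big\}. \tag{6}
$$

THEOREM 4.1. *Suppose that $n\ge8T+10$ and that* (3) *holds, and let $L=4(T+1)$. For every protocol for* (5) *with $T$ rounds and $M$-bit messages, the following hold.*

1. *There are concave utilities, with supergradients of $l_1$ norm at most $L$ and an optimal allocation in $[0,1]^{nm}$, on which the expected error is at least $1/2$.*
2. *There are concave differentiable utilities, whose gradients have Lipschitz constant $12L^2\sqrt{\log(m+1)}$, on which some feasible allocation in $[0,1]^{nm}$ exceeds the expected objective value of the output by at least $1/4$.*

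For large enough $n$ and $m$, the number of rounds at fixed accuracy must therefore grow linearly with the supergradient bound. In the differentiable case it must grow as the square root of the Lipschitz constant of the gradients, up to a factor $\log^{1/4}(m+1)$.

## 5. Discussion.

Under Assumption 3.1 and with messages of sufficiently large polynomial length, a fixed fraction of the optimal welfare costs $\min\{n,\sqrt m\}$ rounds, up to polylogarithmic factors. Price queries alone attain this number. No other kind of message can save more than polylogarithmic factors in the worst case.

The results have several limits. We have not determined the logarithmic factors, and we make no claim that the dependence on $\epsilon$ in Theorem 3.2 is optimal. The second protocol has messages of high polynomial degree and searches a net exhaustively, so it establishes a round count and is not proposed for practical use. On dynamic networks, the two simulations of section 2 differ by a factor of order $n$.

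## Appendix A. Proofs.

*Proof of Lemma* 3.1. The optimal value of the linear program (4) is a continuous, concave, nondecreasing function of $\lambda\ge0$. It lies in $[0,1]$ and equals 1 at $\lambda=\mathbf 1$. The right plan of agent $i$ uses only its private resources, so all $n$ right plans can be carried out together. Hence $f^*=n$.

For the last claim, form a layered graph with source $(0,c_0)$, nodes $(t,c)$ for $1\le t\le k$ and $c\in\mathcal C$, and all arcs between consecutive layers. Plans are the paths from the source to layer $k$. The resources taken at level $t$ depend only on the $t$th arc. By flow decomposition, (4) is equivalent to a linear program in at most $kD^2$ arc flows. □

*Proof of Lemma* 3.2. There are $ks$ hubs, so $\bar w^\top\mathbf 1=4k$. Let $t$ be the first level with $u_t\ne c_{i,t}$. At that level the plan consults $X_i[t,c_{i,t-1}]=\ell_{i,t}$. It takes the hub in every pool $p$ with $u_t(p)\ne c_{i,t}(p)$, and there are at least $s/4$ such pools. □

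*Proof of Lemma* 3.3. Let each agent use the random string to draw a plan, so that each $u$ has probability at least $y_i(u)$. In an additional round, numbered $k$, it broadcasts the last word of this plan as its *guess*. No bound on the length of that message is needed. It suffices to show that the guess of each agent $i$ equals $c_{i,k}$ with probability at most $1/n$. We fix the random string, so that the protocol is deterministic.

Let $\omega_t$ consist of the orderings of the level-$t$ pools and the words $c_{1,t},\dots,c_{n,t}$, and let $\omega=(\omega_1,\dots,\omega_k)$. We use two properties of the construction. First, the $\omega_t$ are independent. Second, for each single agent $i$, the label $\ell_{i,t}$ is uniform on $\mathcal L$ and independent of $c_{i,t}$.

We compare the true experiment with an auxiliary one in which the guesses are blind.

*Step 1: The true experiment.* Let $\mathcal X$ be the set of all tables, and let $\pi$ denote a list of messages for all agents and all $k$ rounds. Given $(\omega,\pi)$, let $R_i^t$ be the set of tables $X$ such that

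- $X[\tau,c_{i,\tau-1}]=\ell_{i,\tau}$ for all $\tau\le t$, and
- in each round $\tau<t$, agent $i$ with table $X$ sends its message in $\pi$ when shown the earlier rounds of $\pi$.

Let $S_i^t\subset R_i^t$ consist of the tables that also produce its message in round $t$. Then

$$
|R_i^1|=|\mathcal X|/|\mathcal L|,\qquad R_i^{t+1}=\{X\in S_i^t:\ X[t+1,c_{i,t}]=\ell_{i,t+1}\}.
$$

Given $\omega$, the tables are independent, and each is uniform on a set of size $|\mathcal X|/|\mathcal L|^k$. The messages equal $\pi$ exactly when $X_i\in S_i^k$ for all $i$. Hence the true law $P$ satisfies

$$
P(\pi\mid\omega)=\prod_i\frac{|\mathcal L|^k\,|S_i^k|}{|\mathcal X|}. \tag{7}
$$

*Step 2: The auxiliary experiment.* Define a law $Q$ as follows. Draw $\omega$ as before. In round $t$, each agent independently draws a fresh table uniformly from $R_i^t$ and sends the message prescribed for that table. If $R_i^t$ is empty, it sends a default message.

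The set $R_i^t$ depends only on the earlier messages, on $\omega_1,\dots,\omega_{t-1}$, and on $\ell_{i,t}$. Under $Q$, the earlier messages depend only on $\omega_1,\dots,\omega_{t-1}$ and on independent randomness. The two properties above therefore give the following facts under $Q$.

- (i) For $t<k$, the pair $(c_{i,t},\ell_{i,t+1})$ is uniform on $\mathcal C\times\mathcal L$ and independent of $S_i^t$.
- (ii) The guess of agent $i$ is correct with probability $1/D$.

When all the sets $R_i^t$ are nonempty, $Q(\pi\mid\omega)=\prod_i\prod_{t\le k}|S_i^t|/|R_i^t|$. Comparison with (7) then gives

$$
P(\omega,\pi)=Q(\omega,\pi)\prod_i\prod_{t<k}\phi_{i,t},\qquad \phi_{i,t}=\frac{|\mathcal L|\,|R_i^{t+1}|}{|S_i^t|}. \tag{8}
$$

*Step 3: The factors are rarely much below one.* Let $\delta=1/(6m^2)$. Let $\mathcal G$ be the event that, for all $i$ and all $t<k$,

$$
(\mathrm a_t)\quad |S_i^t|\ge\delta\,2^{-M}|R_i^t|,\qquad\qquad(\mathrm b_t)\quad\phi_{i,t}\ge1-\delta .
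$$

Fix $i$ and examine its conditions in the order $(\mathrm a_1),(\mathrm b_1),(\mathrm a_2),\dots$. As long as they hold, the sets involved are nonempty. We claim that each condition is the first to fail with $Q$-probability at most $\delta$.

For $(\mathrm a_t)$, there are at most $2^M$ messages. Each one that violates the condition has conditional probability less than $\delta2^{-M}$, which proves the claim in this case.

If all conditions preceding $(\mathrm b_t)$ hold, then $|S_i^t|\ge e^{-\Lambda}|\mathcal X|$, where

$$
\Lambda=k\big(\log(1/\delta)+(M+1)\log2+\log|\mathcal L|\big)\le6m^2M .
$$

Here we used $k\le m$, $\log(1/\delta)\le2m$, and $k\log|\mathcal L|\le2ks\log(n+1)\le2m$, the last by (3).

Condition on $S_i^t=S$, where $S$ is any set with $|S|\ge e^{-\Lambda}|\mathcal X|$. Let $\nu_c$ be the law of $X[t+1,c]$ when $X$ is uniform on $S$, and let $\nu$ be uniform on $\mathcal L$. Subadditivity of entropy over the entries of a table gives

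$$
\sum_{c\in\mathcal C}\mathrm{KL}(\nu_c\,\|\,\nu)\le\log(|\mathcal X|/|S|)\le\Lambda .
$$

Moreover, $\phi_{i,t}=|\mathcal L|\,\nu_{c_{i,t}}(\ell_{i,t+1})$. Write TV for total variation distance. By (i), Pinsker's inequality, and the Cauchy–Schwarz inequality,

$$
\mathrm E_Q\big[(1-\phi_{i,t})_+\mid S_i^t=S\big]=\frac1D\sum_c\mathrm{TV}(\nu_c,\nu)\le\sqrt{\frac{\Lambda}{2D}}\le\delta^2 .
$$

The last step holds because $\Lambda/(2\delta^4)\le3888\,m^{10}M\le D$. Markov's inequality completes the proof of the claim. Hence $Q(\mathcal G)\ge1-2nk\delta$.

*Step 4: Conclusion.* On $\mathcal G$, (8) gives $P(\omega,\pi)\ge(1-nk\delta)Q(\omega,\pi)$. By (ii), the $P$-probability that agent $i$ guesses wrongly is at least

$$
(1-nk\delta)\Big(1-\frac1D-2nk\delta\Big)\ge1-\frac1D-3nk\delta .
$$

Since $nk\le m$ and $D\ge2m$, the right-hand side is at least $1-1/m\ge1-1/n$. □

*Proof of Theorem* 3.1. For part 1, let agent $i$ choose a maximizer $y_i$ in (4) for its table and its output $\lambda_i$. By Lemma 3.2 and feasibility,

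$$
\sum_i\sum_{u\ne c_i}y_i(u)\le\sum_i\bar w^\top\sum_u y_i(u)a_{X_i}(u)\le\bar w^\top\sum_i\lambda_i\le4k .
$$

Lemma 3.3 now gives $\mathrm E[f(\lambda)]\le4k+1=4T+5$, on average over the instances. Some instance attains this bound, and all of them have $f^*=n$.

For part 2, note that $k\le2T$. If $m<4ks$, the claimed bound exceeds 1. Otherwise let $n'=\min\{n,\lfloor m/(ks)\rfloor-1\}$, so that $1/n'\le1/n+2ks/m$. Apply part 1 to $n'$ agents and give the others zero utility. The messages of those others are determined by public information and can be omitted. We obtain

$$
\alpha\le\frac{4T+5}{n'}\le9T\Big(\frac1n+\frac{4Ts}m\Big).\qquad\square
$$

*Proof of Lemma* 3.4. Giving everything to an agent with $f_i(\mathbf 1)=1$ shows that $F^*\ge1$, and $F^*\le n$ is clear.

Round an optimal allocation up to $\Gamma$. The rounded bundles total at most $(1+\epsilon)\mathbf 1$, and their rounded values total at least $f^*-\epsilon$. Use them with probability $1/(1+\epsilon)$, and use the zero bundles otherwise. This gives $F^*\ge(f^*-\epsilon)/(1+\epsilon)\ge(1-2\epsilon)f^*$.

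For random bundles attaining $F^*$, we have $g(w)\ge\sum_i\mathrm E[\tilde f_i(x_i)-w^\top x_i]\ge F^*-w^\top\mathbf 1$. Part 2 follows from concavity, $f_i\ge\tilde f_i$, and $f_i(0)\ge0$. □

In the next two proofs we write $\psi(h)=\sum_j(e^{h_j}-1-h_j)$. This function is convex, vanishes at zero, and is at least $\|h\|^2/e$ when $\|h\|\le1$. Consequently, for $0<r\le1$,

$$
\psi(h)\le r^2/3\quad\Longrightarrow\quad\|h\|\le r. \tag{9}
$$

We also use the standard bound for two normal distributions with the same covariance:

$$
\mathrm{TV}(w\circ U,\ w'\circ U)\le d(w,w')/\sigma. \tag{10}
$$

*Proof of Lemma* 3.5. The function $g$ is convex and Lipschitz, and $w\circ U$ has a density. By dominated convergence, $\hat g$ is differentiable for $w>0$, with $\nabla\hat g(w)=-\mathrm E[U\circ z(w\circ U)]$. The function $\Phi_\mu$ is strictly convex and tends to infinity at the boundary of the orthant and at infinity. Its unique minimizer $w=w(\mu)$ satisfies

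$$
1-\mathrm E[U_j\,z_j(w\circ U)]=\mu/w_j,\qquad j=1,\dots,m. \tag{11}
$$

*Proof of 1.* Multiply (11) by $w_j$, sum over $j$, and use the definition of $g$. This gives

$$
\mathrm E[v(w\circ U)]=\hat g(w)+w^\top\mathbf 1-m\mu .
$$

Since $\mathrm E[U]=\mathbf 1$, Lemma 3.4 gives $\hat g(w)+w^\top\mathbf 1\ge F^*$, and the first inequality follows. The third follows from $v\le n$ and $\hat g\ge0$.

For the second, $\sigma^2\le\epsilon$ implies that $\Pr(U_j<e^{-\epsilon})\le e^{-\epsilon^2/(8\sigma^2)}=\epsilon/n$. By (11) and $0\le z_j\le n$,

$$
\mathrm E[z_j]\le e^{\epsilon}\,\mathrm E[U_jz_j]+\epsilon\le e^\epsilon+\epsilon\le1+3\epsilon .
$$

*Proof of 2.* Let $\mu'=e^{-\theta}\mu$ and $w'=w(\mu')=w\circ e^h$. By (11) and the monotonicity of $\nabla\hat g$,

$$
\sum_j(w'_j-w_j)\Big(\frac{\mu'}{w'_j}-\frac{\mu}{w_j}\Big)\ge0 .
$$

After division by $2\sqrt{\mu\mu'}$, this reads $\sum_j\cosh(h_j+\theta/2)\le m\cosh(\theta/2)$. We have $\cosh x\ge1+x^2/2$ for all $x$, and $\cosh(\theta/2)\le1+\theta^2/4$. Hence $\|h+(\theta/2)\mathbf 1\|^2\le m\theta^2/2$, and so $\|h\|\le2\theta\sqrt m=\epsilon$.

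*Proof of 3.* Write $w(\mu_0)=\mu_0e^h$. From $\Phi_{\mu_0}(w(\mu_0))\le\Phi_{\mu_0}(\mu_0\mathbf 1)$ and $0\le\hat g\le n$, we get $\psi(h)\le n/\mu_0=\epsilon^2/3$. Now apply (9). □

*Proof of Lemma* 3.6. Write $w=w(\mu)$. Convexity of $\hat g$ and (11) give, for all $h$,

$$
\Phi_\mu(w\circ e^h)-\Phi_\mu(w)\ge\mu\,\psi(h). \tag{12}
$$

Let $\xi=\epsilon\sigma\rho^2/(54nm)$. For $\|h\|\le\xi$, we obtain from (10), part 1 of Lemma 3.5, and $\mu\ge\epsilon/(2m)$ that

$$
\Phi_\mu(w\circ e^h)-\Phi_\mu(w)\le\xi\Big(\frac n\sigma+2(n+m\mu)+\mu\sqrt m\Big)\le\frac{9nm\mu\xi}{\epsilon\sigma}=\frac{\mu\rho^2}6. \tag{13}
$$

Let $\mathcal N$ be a $\xi$-net of the ball $\{h:\|h\|\le2\epsilon\}$, contained in that ball, with $|\mathcal N|\le(3/\xi)^m$. A Gaussian change of measure gives

$$
\hat g(\hat w\circ e^h)=\mathrm E\Big[g(\hat w\circ U)\exp\Big(\frac{h^\top Z}\sigma-\frac{\|h\|^2}{2\sigma^2}\Big)\Big].
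$$

For $h\in\mathcal N$, the second moment of the integrand is at most $n^2e^{4\epsilon^2/\sigma^2}=n^2(n/\epsilon)^{32}$.

Put $\eta=\mu\rho^2/12$. Query independent copies of $\hat w\circ U$, arranged in $O(\log(2|\mathcal N|/\gamma))$ groups of size $\lceil4n^2(n/\epsilon)^{32}/\eta^2\rceil$. The answers determine $g$ at every query. For each $h\in\mathcal N$, estimate $\hat g(\hat w\circ e^h)$ by the median of the group averages of the integrand.

By Chebyshev's inequality, each group average is within $\eta$ of its mean with probability at least $3/4$. By Hoeffding's inequality and a union bound, all the medians are within $\eta$ with probability at least $1-\gamma$.

Let $\hat w'$ be the candidate $\hat w\circ e^h$, $h\in\mathcal N$, with the smallest estimated value of $\Phi_\mu$. Some candidate lies within distance $\xi$ of $w$. When all the estimates are accurate, (13) therefore gives

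$$
\Phi_\mu(\hat w')-\Phi_\mu(w)\le\mu\rho^2/6+2\eta=\mu\rho^2/3 .
$$

By (12) and (9), $d(\hat w',w)\le\rho$. □

*Proof of Theorem* 3.2.

*Proof of 1.* Fix a scale $V>0$ and add a dummy coordinate with $z_0\equiv1$. In round $t$, let $p^t$ be the probability vector on $\{0,\dots,m\}$ with $p^t_j$ proportional to $(1+\epsilon)^{\sum_{\tau<t}z_j^\tau/n}$. Query $w^t=V(p_1^t,\dots,p_m^t)$, and let $z^t$ be the total demand, including the dummy coordinate.

Since $(1+\epsilon)^x\le1+\epsilon x$ on $[0,1]$, comparing the largest final weight with the total weight gives

$$
\frac{T\zeta}{n}\log(1+\epsilon)\le\log(m+1)+\frac\epsilon n\sum_t(p^t)^\top z^t .
$$

For $T\ge n\epsilon^{-2}\log(m+1)$, the average of $(p^t)^\top z^t$ is therefore at least $(1-\epsilon)\zeta-\epsilon\ge(1-2\epsilon)\zeta$. Lemma 3.4 gives $v(w^t)\ge F^*+V((p^t)^\top z^t-1)$. Hence

$$
\bar v/\zeta\ge(1-2\epsilon)V+(F^*-V)/\zeta .
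$$

If $F^*\le V\le2F^*$, the right-hand side is at least $F^*-2\epsilon V\ge(1-4\epsilon)F^*\ge(1-6\epsilon)f^*$. Run all powers of two $V\in[1,2n]$ in parallel and keep the run with the largest certified value.

*Proof of 2.* Let $\mu_t=e^{-t\theta}\mu_0$, and let $J$ be the first index with $\mu_J\le\epsilon/m$. Then $\mu_J\ge\epsilon/(2m)$ and $J=O(\sqrt m\,\epsilon^{-1}\log(nm/\epsilon))$.

Start from $\hat w_0=\mu_0\mathbf 1$. In round $t\le J$, apply Lemma 3.6 to $\hat w_{t-1}$ with $\mu=\mu_t$ and $\gamma=\epsilon/(2J)$, and call the result $\hat w_t$. As long as no earlier round has failed, the hypothesis of that lemma follows from parts 2 and 3 of Lemma 3.5 and $\rho\le\epsilon$. Thus $d(\hat w_J,w(\mu_J))\le\rho$ with probability at least $1-\epsilon/2$.

On this event, (10) and part 1 of Lemma 3.5 give

$$
\mathrm E[v(\hat w_J\circ U)]\ge F^*-2\epsilon,\qquad\mathrm E[z(\hat w_J\circ U)]\le(1+4\epsilon)\mathbf 1 .
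$$

In one more round, query $O(n^2\epsilon^{-2}\log(m/\epsilon))$ independent copies of $\hat w_J\circ U$. By Hoeffding's inequality, $\bar v\ge F^*-3\epsilon$ and $\zeta\le1+5\epsilon$ with probability at least $1-\epsilon/2$. The certified value is then at least $(F^*-3\epsilon)/(1+5\epsilon)\ge(1-10\epsilon)f^*$.

The allocation of Lemma 3.4 is always feasible and has nonnegative welfare. Its expected welfare is therefore at least $(1-11\epsilon)f^*$. □

*Proof of Theorem* 3.3. The right-hand inequality follows from Theorem 3.1. For the left-hand one, take $\epsilon=1/22$ in Theorem 3.2. For some constant $C_1\ge1$, half the optimum is then attained in $C_1n\log(2m)$ rounds, and also in $C_1\sqrt m\log(2nm)$ rounds. We obtain the two terms separately and use the better protocol.

*Grouping agents.* Let $n'=\min\{n,\lfloor T/(4C_1\log(2m))\rfloor\}$. If $n'=0$, divide the resources equally. This achieves $f^*/n$ by concavity, which suffices.

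Otherwise, spend one round finding an agent with $f_i(\mathbf 1)=1$. Partition the agents into $\lceil n/n'\rceil$ groups of size at most $n'$, and add that agent to every group. Each group then satisfies Assumption 3.1, and some group has optimum at least $f^*/\lceil n/n'\rceil$ on its own. Run the deterministic protocol for all groups in parallel and adopt the allocation with the largest certified value. This takes at most $T$ rounds and achieves $n'f^*/(4n)$.

*Merging resources.* For $1\le m'\le m$, partition the resources into $m'$ blocks of size at most $b=\lceil m/m'\rceil$. Require each agent to take equal amounts of all the resources in a block. The result is an instance with $m'$ resources that satisfies Assumption 3.1.

Given an optimal allocation $\lambda^*$, give agent $i$ the amount $b^{-1}\max_{j\in\text{block}}\lambda^*_{ij}$ of each block. This is feasible and dominates $\lambda_i^*/b$. The merged instance thus has optimum at least $f^*/b$.

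Let $m'=\min\{m,\lfloor T^2/(C_1\log(2nm))^2\rfloor\}$. If $m'\ge1$, the randomized protocol on the merged instance achieves $m'f^*/(4m)$ within $T$ rounds.

If $m'=0$, merge everything into one block. In a single round, each agent broadcasts its rounded utility on the whole one-dimensional grid. The agents can then compute random bundles attaining $F^*$ for the merged instance and allocate their means. By concavity and Lemma 3.4, this achieves $f^*/(2m)$, which suffices. □

*Proof of Theorem* 4.1. The expression maximized in (6) is jointly concave in $(y,\lambda)$, and it is $L$-Lipschitz in $\lambda$ for the $l_\infty$ norm. Hence $F_X$ is concave, and its supergradients have $l_1$ norm at most $L$. Also $F_X\le1$.

Draw the tables as in section 3.1. Let $\lambda^\circ$ give each agent its private resources and give all remaining resources to agent 1. Then $\lambda^\circ\in[0,1]^{nm}$ is feasible and $F_{X_i}(\lambda_i^\circ)=1$ for all $i$, so $\lambda^\circ$ is optimal.

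Let $\lambda$ be the output, and let agent $i$ choose a maximizer $y_i$ in (6) at $\lambda_i$. Since $\bar w\ge0$ and $\|\bar w\|_1=4k$, Lemma 3.2 gives

$$
F_{X_i}(\lambda_i)\le\sum_u y_i(u)-\bar w^\top\Big(\sum_u y_i(u)a_{X_i}(u)-\lambda_i\Big)\le y_i(c_i)+\bar w^\top\lambda_i .
$$

Sum over $i$ and apply Lemma 3.3. The expected average utility is at most $(4T+5)/n\le1/2$, which proves part 1.

For part 2 we use [12, Lemma 3.3]. It states that if $F$ is concave on $\Re^m$ with supergradients of $l_1$ norm at most $L$, then for every $\beta>0$ a suitable Gaussian smoothing $\hat F$ is concave and differentiable, satisfies $F-2.8\beta L\le\hat F\le F$, and has a gradient with Lipschitz constant $L\sqrt{\log(m+1)}/\beta$.

Take $\beta=1/(12L)$ and give agent $i$ the utility $\hat F_{X_i}$. This utility is determined by $X_i$, so the preceding argument applies to the resulting protocol. Since $\hat F_{X_i}\le F_{X_i}$, the expected objective value of the output is at most $1/2$. The objective value of $\lambda^\circ$ is at least $1-2.8/12>3/4$. □
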